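\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Gaussian fields with maximum variance on a curve]
{A short proof of Liu's asymptotics for Gaussian random fields with maximum variance on a curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Consider a continuous centered Gaussian field on a compact planar set whose variance is maximal on a curve $s=f(t)$. Suppose that near the curve the loss of variance is regularly varying and the loss of correlation is a sum of two regularly varying terms, and that distinct points of the curve have correlation below one. Liu found the exact tail asymptotics of the supremum over a rectangle when the curve is a line, or when $f$ is $C^1$ with derivative bounded away from zero. We prove all cases of this result by one short argument. The tail is replaced by an exponential moment, the moment by an average over sliding windows, and the average is computed by dominated convergence. This gives a single limit formula, which remains valid for absolutely continuous $f$ if almost every point of the curve is interior to the parameter set.

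\medskip
{\bf Key Words:} Gaussian random fields; exact asymptotics; Pickands constant; Piterbarg constant; Ehrhard's inequality.

\medskip
{\bf AMS Classification:} Primary 60G15; secondary 60G70.

\section{Introduction}

The classical tool for exact tail asymptotics of Gaussian suprema is the double-sum method of Pickands and Piterbarg \cite{Pic,Pit96}, developed for stationary fields and for fields with one point of maximal variance. Variances that are maximal on segments were studied in \cite{DHJ}, and regularly varying local structures in \cite{DHL1}. Liu \cite{Liu} combined the two features and passed from segments to curves.

The setting is as follows. Let $X(z)$, $z=(s,t)\in E$, be a centered Gaussian field with continuous paths on a compact set $E\subset\R\times[T_1,T_2]$. Write $\sigma$ for its standard deviation and $r$ for its correlation function. We assume throughout that $\sigma\le1$ and
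$$\cL:=\{z\in E:\sigma(z)=1\}=\{(s,t)\in E: s=f(t)\}\neq\emptyset,$$
where $f$ is continuous on $[T_1,T_2]$. Let $g$ be continuous and positive on $[T_1,T_2]$. Let $\rho_1,\rho_2,v\ge0$ vanish at $0$ and be regularly varying there, with indices $\alpha_1/2,\alpha_2/2\in(0,1]$ and $\beta/2>0$. The local assumptions are
\begin{align}
1-r(z,z')&\sim\rho_1^2(|s-s'|)+\rho_2^2(|t-t'|), && |z-z'|,\ |s-f(t)|,\ |s'-f(t')|\to0,\label{cor}\\
1-\sigma(z)&\sim v^2\big(g(t)|s-f(t)|\big), && |s-f(t)|\to0,\label{var}\\
r(z,z')&<1, && z,z'\in\cL,\ z\ne z',\label{nondeg}
\end{align}
where both equivalences are uniform on $E$. The problem is to find the asymptotics of
$$\pi(u)=\pk{\sup_{z\in E}X(z)>u},\qquad u\to\infty.$$

The answer in \cite{Liu} splits into cases according to the relative sizes of $\rho_1,\rho_2,v$, and so does the proof. Lines are treated first, regime by regime, using a uniform Pickands lemma and a double-sum estimate from \cite{DHL1,DHL2}. A curve is then straightened in one of three ways, cut into arcs, compared with the line case by Slepian's inequality, and reassembled by a second double sum. Later treatments of related problems also use the double-sum method. Piterbarg \cite{Pit21} considers submanifolds and outlines a separate argument for each of three regimes. D\c{e}bicki, Hashorva and Rolski \cite{DHR} give a streamlined account of the method and treat vector-valued fields whose generalised variance is maximal on a face of a cube. For a different approach to stationary processes, see \cite{AC}.

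We obtain all of Liu's cases from one limit formula, Theorem \ref{main}, whose proof does not distinguish between regimes. It uses no conditioning on high values, no comparison field and no straightening of the curve, and the ends of the curve need no separate estimate. There are three steps.
\begin{enumerate}
\item[1.] By convexity, $\pi(u)/\Psi(u)$ is equivalent to the expected supremum of a weighted lognormal field. Here $\Psi=1-\Phi$ is the standard normal tail.
\item[2.] Up to an error of order $1/n$ after normalisation, this expectation is an average over all positions of an $n\times n$ window. The estimate holds whatever the shape of the weight.
\item[3.] The average converges, by dominated convergence.
\end{enumerate}
The different cases appear only afterwards, as special values of one constant.

Several ingredients are known. The equivalence between the tail and the Laplace transform of a Gaussian supremum is due to Lifshits \cite{Lif}. Lemma \ref{laplace} is a version in which the mean may depend on $u$, and its proof also uses an estimate going back to Talagrand \cite{Tal}. That the expected supremum of a lognormal field depends only on the variogram is familiar from \cite{KSH,DY}. Step 2 keeps one idea of the double-sum method, namely bounding two high values through their average. A count of pairs of unit cells with error $1/n$ appears, for stationary fields and fixed blocks, in \cite[Section 2]{DHR}, and sliding blocks are standard in extreme value statistics \cite{BS}. Our contribution is the weighted window inequality, Lemma \ref{window}, and its combination with Lifshits' equivalence into a single formula. We prove all three lemmas that we use, starting from the inequalities of Borell--TIS, Dudley and Ehrhard.

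Sections 2 and 3 state the results for lines and for curves, and Section 4 applies them to a sum of two fractional Brownian motions. The proofs are in Section 5. The Appendix contains the three lemmas and can be read first.

\section{Variance maximal along a line}

Let $B_\alpha$ be a two-sided fractional Brownian motion with $\Var B_\alpha(t)=|t|^\alpha$. For independent $B_{\alpha_1},B_{\alpha_2}$ put
$$W(s,t)=\sqrt2B_{\alpha_1}(s)+\sqrt2B_{\alpha_2}(t)-|s|^{\alpha_1}-|t|^{\alpha_2}.$$
For $\gamma\in(0,\infty]$, with the convention $\infty\cdot0=0$, the Pickands and Piterbarg constants are
$$\cH_\alpha=\lim_{S\to\infty}\frac1S\,\E\sup_{0\le t\le S}e^{\sqrt2B_\alpha(t)-|t|^\alpha},\qquad
\cP_\alpha^\gamma=\E\sup_{t\in\R}e^{\sqrt2B_\alpha(t)-(1+\gamma)|t|^\alpha}.$$
When $\alpha_1=\alpha_2=\alpha$ and $b\in\R$, we also put
$$\cH_\alpha^{\gamma,b}=\lim_{S\to\infty}\frac1S\,\E\sup_{|s+bt|\le S,\ 0\le t\le S}e^{W(s,t)-\gamma|s+bt|^\alpha}.$$
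The existence of this limit is part of Proposition \ref{values}. The one-sided constants $\widehat\cP_\alpha^\gamma$ and $\widehat\cH_\alpha^{\gamma,b}$ are defined by adding the restrictions $t\ge0$ and $s+bt\ge0$, respectively. The definitions and self-similarity give
$$\cP_\alpha^\infty=\widehat\cP_\alpha^\infty=1,\qquad
\cH_\alpha^{\infty,b}=\widehat\cH_\alpha^{\infty,b}=(1+|b|^\alpha)^{1/\alpha}\cH_\alpha .$$
It is classical that $\cH_\alpha>0$ \cite{Pic,Pit96}. Since the other constants decrease in $\gamma$, they are positive too.

With $\overleftarrow v(x)=\inf\{y\in(0,1]:v(y)>x\}$, the three length scales of the problem are
$$q_1=\overleftarrow{\rho}_1(1/u),\qquad q_2=\overleftarrow{\rho}_2(1/u),\qquad w=\overleftarrow v(1/u).$$
In Theorems \ref{line} and \ref{curve} we assume that the following limits exist in $[0,\infty]$:
\begin{equation}\label{ratio}
\eta=\lim_{x\downarrow0}\frac{\rho_2^2(x)}{\rho_1^2(x)},\qquad
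\gamma_i=\lim_{x\downarrow0}\frac{v^2(x)}{\rho_i^2(x)},\quad i=1,2.
\end{equation}

\begin{theo}[{\cite[Theorems 2.1 and 2.2]{Liu}}]\label{line}
Let $E=[S_1,S_2]\times[T_1,T_2]$, $g\equiv1$ and $f(t)=s_0-bt$, where the line $s=f(t)$ meets the interior of $E$. Let $L$ be the length of the projection of $\cL$ on the $t$-axis. Assume \eqref{cor}--\eqref{ratio}, and that $b=0$ or $\eta\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\gamma_1=0$, then $\pi(u)\sim2L\,\Gamma(1+1/\beta)\cH_{\alpha_1}\cH_{\alpha_2}\,w\,\Psi(u)/(q_1q_2)$.
\item[(ii)] If $\gamma_1\in(0,\infty]$ and $b=0$, then $\pi(u)\sim L\,\cH_{\alpha_2}\cP_{\alpha_1}^{\gamma_1}\,\Psi(u)/q_2$.
\item[(iii)] If $\gamma_1\in(0,\infty]$ and $\eta\in(0,\infty)$, then $\pi(u)\sim L\,\cH_{\alpha_1}^{\gamma_1,\,b\eta^{-1/\alpha_1}}\,\Psi(u)/q_2$.
\end{enumerate}
\end{theo}

\section{Variance maximal along a curve}

The main result of \cite{Liu} concerns continuous functions $f$ with the following property.

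\medskip
{\bf F.} On $(T_1,T_2)$, $f$ is continuously differentiable and $\inf|f'|>0$. Both $f(T_1)$ and $f(T_2)$ lie in $[S_1,S_2]$.

\begin{theo}[{\cite[Theorems 3.1--3.3]{Liu}}]\label{curve}
Let $E=[S_1,S_2]\times[T_1,T_2]$, and assume \eqref{cor}--\eqref{ratio} and {\bf F}.
\begin{enumerate}
\item[(i)] If $\eta=0$ and $\gamma_2=0$, or if $\eta\in(0,\infty]$ and $\gamma_1=0$, then
$$\pi(u)\sim2\Gamma(1+1/\beta)\cH_{\alpha_1}\cH_{\alpha_2}\int_{T_1}^{T_2}\frac{dt}{g(t)}\ \frac{w}{q_1q_2}\Psi(u).$$
\item[(ii)] If $\eta=0$ and $\gamma_2\in(0,\infty]$, then
$$\pi(u)\sim\cH_{\alpha_1}\int_{T_1}^{T_2}\cP_{\alpha_2}^{\gamma_2|f'(t)g(t)|^{\alpha_2}}|f'(t)|\,dt\ \frac{\Psi(u)}{q_1}.$$
\item[(iii)] If $\eta\in(0,\infty)$ and $\gamma_1\in(0,\infty]$, then
$$\pi(u)\sim\int_{T_1}^{T_2}\cH_{\alpha_1}^{\gamma_1g(t)^{\alpha_1},\,-\eta^{-1/\alpha_1}|f'(t)|}\,dt\ \frac{\Psi(u)}{q_2}.$$
\item[(iv)] If $\eta=\infty$ and $\gamma_1\in(0,\infty]$, then
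$$\pi(u)\sim\cH_{\alpha_2}\int_{T_1}^{T_2}\cP_{\alpha_1}^{\gamma_1g(t)^{\beta}}\,dt\ \frac{\Psi(u)}{q_2}.$$
\end{enumerate}
\end{theo}

To state the formula behind these results, put $\psi_c(y)=e^{-|y/c|^\beta}$ for $c>0$, and $\psi_0=\mathbf 1_{\{0\}}$. Let $Q_n=[0,n]^2$ for $n\in\mathbb N$. For $a_1,a_2\in\R$ and $c\ge0$ define
$$\cK_n(a_1,a_2,c)=\frac1{n^2}\int_\R\E\sup_{h\in Q_n}\psi_c(y+a_1h_1+a_2h_2)e^{W(h)}\,dy,\qquad \cK=\lim_{n\to\infty}\cK_n .$$

\begin{theo}\label{main}
Assume \eqref{cor}--\eqref{nondeg}, with $f$ absolutely continuous. Let $J=\{t:(f(t),t)\in E\}$, and suppose that $(f(t),t)$ is an interior point of $E$ for almost every $t\in J$. Let $p=p(u)>0$ tend to $0$ in such a way that
$$q_1/p\to a_1,\qquad q_2/p\to a_2,\qquad w/p\to c,\qquad\text{where }a_1,a_2,c\in[0,\infty).$$
If $f$ is constant, the condition on $q_2/p$ may be dropped, with $a_2:=0$. Then
$$\lim_{u\to\infty}\frac{q_1q_2}{p}\,\frac{\pi(u)}{\Psi(u)}=\int_J\cK\Big(a_1,\,a_2f'(t),\,\frac{c}{g(t)}\Big)\,dt<\infty .$$
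\end{theo}

\begin{prop}\label{values}
{\rm(a)} The limit $\cK$ exists. It is even in $a_1$ and in $a_2$, and positively homogeneous of degree one. Moreover $\cK_n\le C(|a_1|+|a_2|+c)$, where $C$ depends only on $\alpha_1,\alpha_2,\beta$.

{\rm(b)} $\cK(0,0,c)=2c\,\Gamma(1+1/\beta)\cH_{\alpha_1}\cH_{\alpha_2}$.

{\rm(c)} Let $\gamma\in(0,\infty]$ and $c=\gamma^{-1/\beta}$. If $\beta=\alpha_1$ or $\gamma=\infty$, then $\cK(1,0,c)=\cP_{\alpha_1}^\gamma\cH_{\alpha_2}$, and if in addition $\alpha_1=\alpha_2$, then $\cK(1,b,c)=\cH_{\alpha_1}^{\gamma,b}$. If $\beta=\alpha_2$ or $\gamma=\infty$, then $\cK(0,1,c)=\cH_{\alpha_1}\cP_{\alpha_2}^\gamma$.
\end{prop}

\begin{remark}\label{onesided}
The proofs also cover curves on the boundary of $E$. Define $\widehat\cK$ by replacing $\psi_c$ with $\psi_c\mathbf 1_{[0,\infty)}$. Theorem \ref{main} holds with $\widehat\cK$ if, for almost every $t_0\in J$, the set $E$ coincides with $\{s\ge f(t)\}$ near $(f(t_0),t_0)$. Proposition \ref{values} holds for $\widehat\cK$ with $\frac12\Gamma$, $\widehat\cP^\gamma_\alpha$, $\widehat\cH_\alpha^{\gamma,b}$ in place of $\Gamma$, $\cP^\gamma_\alpha$, $\cH_\alpha^{\gamma,b}$. With the same replacements, Theorems \ref{line} and \ref{curve} hold for a field defined only on the part of the rectangle where $s\ge f(t)$ or, by reflection, where $s\le f(t)$. These are Remarks 2.3 and 3.4 of \cite{Liu}.
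\end{remark}

\section{An application}

Let $X(s,t)=B_{\alpha_1}(s)+B_{\alpha_2}(t)$, with independent summands and $\alpha_1,\alpha_2\in(0,2)$. Put
$$f(t)=(1-|t|^{\alpha_2})^{1/\alpha_1},\qquad g=\tfrac{\alpha_1}2f^{\alpha_1-1},\qquad q_i=(2/u^2)^{1/\alpha_i},\qquad w=u^{-2},\qquad\beta=1.$$
At $t=0$ the function $f$ has a cusp, a corner or a critical point, all of which Theorem \ref{main} allows.

\begin{prop}\label{fbm}
Let $p=\max(q_1,q_2,w)$ and $(a_1,a_2,c)=\lim_{u\to\infty}(q_1,q_2,w)/p$. Then
$$\pk{\sup_{|s|^{\alpha_1}+|t|^{\alpha_2}\le1}X(s,t)>u}\sim4\int_0^1\widehat\cK\Big(a_1,\,a_2f'(t),\,\frac c{g(t)}\Big)dt\ \frac p{q_1q_2}\Psi(u).$$
\end{prop}

For every pair $\alpha_1,\alpha_2$, Proposition \ref{values} evaluates the integrand and shows that it is positive. Together with the classical value $\widehat\cP_1^1=2$, this gives the six formulas of \cite[Propositions 4.1 and 4.2]{Liu}.

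\section{Proofs}

We write $|\cdot|$ for the maximum norm and put $\kappa=\frac12\min(\alpha_1,\alpha_2,\beta)$. The letter $C$ denotes positive constants that do not depend on $u$ or $n$, while $C_n$ may depend on $n$. For a centered Gaussian field $Y$ we put
$$\cE(Y)(h)=e^{Y(h)-\frac12\Var Y(h)},$$
and we call $\Var(Y(h)-Y(h'))$ its variogram. Thus $e^W=\cE(Y_\infty)$, where $Y_\infty=W-\E W$ has variogram
$$V_\infty(h,h')=2|h_1-h_1'|^{\alpha_1}+2|h_2-h_2'|^{\alpha_2}.$$

Let $(\phi,q,\lambda)$ be any of the triples $(\rho_1^2,q_1,\alpha_1)$, $(\rho_2^2,q_2,\alpha_2)$, $(v^2,w,\beta)$. Then $q\to0$ and $u^2\phi(q)\to1$, see \cite[Theorem 1.5.12]{BGT}. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, there is $\delta_0>0$ such that
\begin{align}
&\tfrac12(x^\kappa-1)\le u^2\phi(qx)\le2(x^\kappa+x^{2\lambda})&&\text{for $0\le qx\le\delta_0$ and large $u$,}\label{potter}\\
&u^2\phi(qx_u)\to x^\lambda&&\text{if $0\le x_u\to x\in[0,\infty]$ and $qx_u\to0$.}\label{rv}
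\end{align}

\medskip\noindent
{\bf Proof of Theorem \ref{main}.}
\emph{Step 1: passage to a lognormal field.}
Decrease $\delta_0$ so that the two sides of \eqref{cor}, and those of \eqref{var}, differ by a factor of at most $2$ when the quantities tending to zero are at most $\delta_0$. Let $D=\{z\in E:|s-f(t)|\le\delta\}$, where $\delta\max(1,\max g)\le\delta_0$. By \eqref{nondeg} and compactness we can take $\delta>0$ so small that $\sigma>0$ on $D$, and $1-r(z,z')\ge1/C$ for $z,z'\in D$ with $|z-z'|\ge\delta_0$. Since $\sup_{E\setminus D}\sigma<1$, the Borell--TIS inequality shows that $E\setminus D$ contributes $o(\Psi(u))$ to $\pi(u)$, whereas $\pi(u)\ge\Psi(u)$.

Let $D_u$ be the set of $h\in\R^2$ for which $z=(q_1h_1,q_2h_2)$ lies in $D$. For such $h$ put
$$Y_u(h)=uX(z)/\sigma(z),\qquad m_u(h)=e^{-u^2(1/\sigma(z)-1)},\qquad Z_u=m_u\,\cE(Y_u),$$
and let $m_u=Z_u=0$ off $D_u$. Lemma \ref{laplace}, applied on $D$ with $\xi=X/\sigma$ and $d_u=u(1/\sigma-1)$, gives
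\begin{equation}\label{moment}
\pi(u)\sim\Psi(u)\,\E\sup Z_u .
\end{equation}
The variogram of $Y_u$ is $V_u(h,h')=2u^2(1-r(z,z'))$. For each $n$ and all large $u$,
\begin{equation}\label{Vu}
V_u(h,h')\le C_n|h-h'|^\kappa\ \text{ if }|h-h'|\le n,\qquad V_u(h,h')\ge|h-h'|^\kappa/C-C\ \text{ always.}
\end{equation}
When $|z-z'|\le\delta_0$, both bounds follow from \eqref{cor} and \eqref{potter}. Otherwise $V_u\ge u^2/C$, while $|h-h'|^\kappa\le C\max_iq_i^{-\kappa}\le Cu^2$ by \eqref{potter} with $qx=\delta_0$. So Lemmas \ref{local} and \ref{window} apply to $Y_u$ with constants independent of $u$.

\medskip
\emph{Step 2: sliding windows.}
Extend $f$ continuously to $\R$, constant on each side of $[T_1,T_2]$. We describe the position of a window by
$$x_u=x_u(y,t)=\Big(\frac{f(t)+py}{q_1},\frac t{q_2}\Big),\qquad dx_u=\frac p{q_1q_2}\,dy\,dt .$$
Fix $n$ and put $F_u(y,t)=\E\sup_{x_u+Q_n}Z_u$. For $h\in Q_n$, the point $x_u+h$ corresponds in the original coordinates to a point $(s',t')$ with $t'=t+q_2h_2$ and
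$$\frac{s'-f(t')}p=\ell_u(h):=y+\frac{q_1h_1+f(t)-f(t+q_2h_2)}p .$$
We have
$$|\ell_u(h)-y|\le\omega_u(t):=\frac1p\Big(nq_1+\int_t^{t+nq_2}|f'|\Big).$$
By \eqref{var}, \eqref{potter} and $w\le Cp$, we have $m_u(x_u+h)\le\Lambda(|\ell_u(h)|)$, where $\Lambda(x)=Ce^{-x^\kappa/C}$. Hence, with $I=[T_1-1,T_2]$ and $u$ large, Lemma \ref{local}(b) gives
\begin{equation}\label{major}
\sup_{x_u+Q_n}m_u\le\Lambda_u(y,t):=\Lambda\big((|y|-\omega_u(t))_+\big)\mathbf 1_I(t),\qquad F_u\le C_n\Lambda_u .
\end{equation}
Since $f'$ is integrable, $\omega_u\to n(a_1+a_2|f'|)$ almost everywhere and in $L^1(I)$. Also $\int\Lambda_u\,dy=2\Lambda(0)\omega_u(t)+2\int_0^\infty\Lambda$ for $t\in I$. Therefore $\Lambda_u$ converges almost everywhere to an integrable function, and $\iint\Lambda_u$ converges to the integral of that function.

For $n=2$ this shows that $\|m_u\|\le Cp/(q_1q_2)$, in the notation of Lemma \ref{window}. That lemma now gives, for every $n$ and all large $u$,
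\begin{equation}\label{average}
\Big|\frac{q_1q_2}p\,\E\sup Z_u-\frac1{n^2}\iint F_u(y,t)\,dy\,dt\Big|\le\frac Cn .
\end{equation}

\medskip
\emph{Step 3: the limit of one window.}
For fixed $(y,t)$, the window shrinks to $(f(t),t)$ in the original coordinates. So if $t\notin J$, then $F_u(y,t)=0$ for large $u$.

Now let $(f(t),t)$ be an interior point of $E$ at which $f'(t)$ exists. Then, uniformly on $Q_n$,
$$\ell_u(h)\to\ell(h):=y+a_1h_1-a_2f'(t)h_2 .$$
Put $m=\psi_{c/g(t)}\circ\ell$, and discard the countably many $y$ for which $\ell$ vanishes at a rational point. We claim that, for each closed square $Q\subset Q_n$ with rational vertices,
\begin{equation}\label{weights}
\sup_{x_u+Q}m_u\to\sup_Qm .
\end{equation}
Indeed, $\ell$ is affine and nonzero at the vertices, so on $Q$ it either takes both signs or has no zero. In the first case $\ell_u$ has a zero in $Q$ for large $u$, and both suprema equal $1$. In the second case \eqref{var} and \eqref{rv} give
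$$-\ln m_u(x_u+h)\sim u^2v^2\big(g(t')\,p\,|\ell_u(h)|\big)\to\big(g(t)|\ell(h)|/c\big)^\beta\in(0,\infty],$$
so that $m_u(x_u+\cdot)\to m$ uniformly on $Q$. In the setting of Remark \ref{onesided} the only change is that, when $\ell<0$ on $Q$, both suprema vanish for large $u$.

By \eqref{cor} and \eqref{rv}, $V_u(x_u+h,x_u+h')-V_\infty(h,h')\to0$ uniformly over $h,h'\in Q_n\cap(D_u-x_u)$. Cut $Q_n$ into rational squares of side $\varepsilon$, and choose a point of $D_u-x_u$ in each square that meets this set. For large $u$, the weight $m$ vanishes on the other squares, by \eqref{weights}. Use these same points to apply Lemma \ref{local}(c) to $Z_u(x_u+\cdot)$ and to $me^W$. The two resulting expectations of finite maxima differ by $o(1)$. This is because such an expectation is a continuous function of finitely many weights and variogram values, and these range over a compact set. Letting $u\to\infty$ and then $\varepsilon\to0$, we obtain
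$$F_u(y,t)\to\E\sup_{Q_n}me^W .$$

By \eqref{major} and the dominated convergence theorem with converging majorants,
$$\frac1{n^2}\iint F_u\,dy\,dt\to\int_J\cK_n\big(a_1,-a_2f'(t),c/g(t)\big)\,dt .$$
By Proposition \ref{values}(a) and dominated convergence, the right side tends to the integral in the theorem as $n\to\infty$, and that integral is finite. In view of \eqref{moment} and \eqref{average}, the theorem follows. \qed

\medskip\noindent
{\bf Proof of Proposition \ref{values}.}
(a) The variogram $V_\infty$ is invariant under translations and coordinate reflections. By Lemma \ref{local}(a) and a shift of $y$, the integral defining $\cK_n$ is therefore unchanged when $Q_n$ is translated, or when $a_i$ is replaced by $-a_i$. Covering $Q_N$ by $\lceil N/n\rceil^2$ translates of $Q_n$ gives
$$N^2\cK_N\le\lceil N/n\rceil^2n^2\cK_n .$$
Hence $\cK_N\to\inf_n\cK_n$ and $\cK_N\le\cK_1$. By Lemma \ref{local}(b), $\cK_1\le C(|a_1|+|a_2|+\int\psi_c)$, and $\int\psi_c=2c\,\Gamma(1+1/\beta)$. Homogeneity follows by rescaling $y$.

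(b) We have $\cK_n(0,0,c)=n^{-2}\,\E\sup_{Q_n}e^W\int\psi_c$, and the expectation factorises by independence.

(c) Fix $b$ and $c$. For $S\ge n$ let $m(h)=\psi_c(h_1+bh_2)\mathbf 1\{0\le h_2\le S\}$ and $G(S)=\E\sup me^W$. Then $\|m\|\le CS$, with $C$ independent of $S$. By translation invariance, the integral
$$\frac1{n^2}\int_\R\E\sup_{x+Q_n}me^W\,dx_1$$
equals $\cK_n=\cK_n(1,b,c)$ for $x_2\in[0,S-n]$. It is at most $\cK_n$ for every $x_2$, and it vanishes for $x_2\notin[-n,S]$. So Lemma \ref{window} gives
$$(S-n)\cK_n-CS/n\le G(S)\le(S+n)\cK_n .$$
Letting $S\to\infty$ and then $n\to\infty$, we find that $G(S)/S\to\cK(1,b,c)$.

If $b=0$, then $G(S)$ factorises by independence, which gives the value of $\cK(1,0,c)$. Exchanging the coordinates gives that of $\cK(0,1,c)$. For general $b$, the first bound of Lemma \ref{window} shows that restricting the supremum to $|h_1+bh_2|\le S$ changes $G(S)$ by at most $C\|m\mathbf 1\{|h_1+bh_2|\ge S\}\|=o(S)$. Thus the limit defining $\cH_{\alpha_1}^{\gamma,b}$ exists and equals $\cK(1,b,c)$.

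The whole proof applies equally to $\psi_c\mathbf 1_{[0,\infty)}$, whose integral is half that of $\psi_c$. \qed

\medskip\noindent
{\bf Proof of Theorems \ref{line} and \ref{curve}.}
Under {\bf F}, the function $f$ is strictly monotone and $\int|f'|=|f(T_2)-f(T_1)|$. So $f$ is absolutely continuous, and its graph over $(T_1,T_2)$ lies in the interior of $E$. By \eqref{ratio}, $u^2\rho_1^2(q_2)\to1/\eta$ and $u^2v^2(q_i)\to\gamma_i$. Applying \eqref{rv} along subsequences, we deduce that
$$q_2/q_1\to\eta^{-1/\alpha_1},\qquad w/q_i\to\gamma_i^{-1/\beta}\qquad\text{in }[0,\infty].$$
Theorem \ref{main} therefore applies to the four cases of Theorem \ref{curve} with the following choices. The last column uses Proposition \ref{values}(a).
$$\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|l}
\text{case}&p&(a_1,a_2,c)&\text{integrand}\\\hline
\text{(i)}&w&(0,0,1)&\cK(0,0,1/g)\\
\text{(ii)}&q_2&(0,1,\gamma_2^{-1/\beta})&|f'|\,\cK\big(0,1,(\gamma_2|f'g|^\beta)^{-1/\beta}\big)\\
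\text{(iii)}&q_1&(1,\eta^{-1/\alpha_1},\gamma_1^{-1/\beta})&\cK\big(1,-\eta^{-1/\alpha_1}|f'|,(\gamma_1g^\beta)^{-1/\beta}\big)\\
\text{(iv)}&q_1&(1,0,\gamma_1^{-1/\beta})&\cK\big(1,0,(\gamma_1g^\beta)^{-1/\beta}\big)
\end{array}$$
If $\eta\in(0,\infty)$ then $\alpha_1=\alpha_2$, and if $\gamma_i\in(0,\infty)$ then $\beta=\alpha_i$. So Proposition \ref{values}(b),(c) evaluates each integrand as stated. The integrals are positive, so the limits are asymptotic equivalences.

Parts (i), (ii) and (iii) of Theorem \ref{line} follow from rows (i), (iv) and (iii), respectively, with $J$ an interval of length $L$. When $b=0$ the function $f$ is constant, so no condition on $q_2/p$ is needed. \qed

\medskip\noindent
{\bf Proof of Proposition \ref{fbm}.}
Fix $T\in(0,1)$. The parameter set is covered by its four parts
$$E_\pm:\ \pm s\ge0,\ |t|\le T,\qquad\qquad E'_\pm:\ \pm t\ge0,\ |s|\le f(T).$$
On $E_+$ we have $1-\sigma\sim\frac12(f(t)^{\alpha_1}-s^{\alpha_1})\sim g(t)|s-f(t)|$, which is \eqref{var} with $v^2(x)=x$. Moreover,
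$$2\sigma(z)\sigma(z')(1-r(z,z'))=|s-s'|^{\alpha_1}+|t-t'|^{\alpha_2}-(\sigma(z)-\sigma(z'))^2 .$$
This gives \eqref{nondeg}. It also gives \eqref{cor} with $\rho_i^2(x)=x^{\alpha_i}/2$, because $|x|^{\alpha_i}$ is H\"older continuous on $[-1,1]$ of order $\min(\alpha_i,1)>\alpha_i/2$.

Divide all probabilities by $p\Psi(u)/(q_1q_2)$. By Remark \ref{onesided} and symmetry, each of $E_\pm$ contributes $2\int_0^T\widehat\cK(a_1,a_2f',c/g)\,dt$ in the limit. The same argument with the coordinates exchanged shows that the limiting contributions of $E'_\pm$ tend to $0$ as $T\to1$. Finally, $\Var(X(z)+X(z'))<4$ on the compact set $E_+\times E_-$. By the Borell--TIS inequality, the probability of exceeding $u$ on both $E_+$ and $E_-$ is thus $o(\Psi(u))$. It remains to let $T\to1$. The resulting integral is finite because $f'$ and $1/g$ are integrable on $(0,1)$. \qed

\section{Appendix}

This section uses only the notation $|\cdot|$, $Q_n$ and $\cE$ from above. All fields have continuous paths, and $\kappa\in(0,1]$ and $A>0$ are arbitrary. We rely on three classical facts about a Gaussian field $Y$ on a compact set $K\subset\R^d$.

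\begin{itemize}
\item \emph{Borell--TIS} \cite[Theorem 2.1.1]{AT}. If $Y$ is centered with variance at most $\sigma_*^2$, then $\E\sup|Y|<\infty$ and $\pk{\sup Y>\E\sup Y+x}\le e^{-x^2/(2\sigma_*^2)}$ for $x>0$.
\item \emph{Dudley's entropy bound} \cite[Section 1.3]{AT}. If $Y$ is centered, its variogram is at most $A|h-h'|^\kappa$, and $\operatorname{diam}K\le A$, then $\E\sup_{|h-h'|\le\varepsilon}|Y(h)-Y(h')|\le C(d,A,\kappa)\,\varepsilon^{\kappa/4}$.
\item \emph{Ehrhard} \cite{Ehr}. If $Y$ has positive variance and any mean, then $y\mapsto\Phi^{-1}(\pk{\sup Y\le y})$ is concave, the value $-\infty$ being allowed. This is Ehrhard's inequality for convex sets, applied to the sublevel sets of a finite maximum and followed by a monotone limit.
\end{itemize}

\begin{lem}\label{laplace}
Let $\xi$ be a centered Gaussian field with unit variance on a compact set $D\subset\R^d$. For $u>0$ let $d_u$ be a continuous function on $D$ with $\min d_u=0$, and put $M_u=\sup_D(\xi-d_u)$. Then
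$$\pk{M_u>u}\sim\Psi(u)\,\E e^{uM_u-u^2/2},\qquad u\to\infty .$$
\end{lem}

\begin{proof}
Let $G_u(x)=\min\{y:\pk{M_u\le y}\ge\Phi(x)\}$. Then $G_u$ is nondecreasing, and $M_u$ has the law of $G_u(N)$ with $N$ standard normal. By Ehrhard's inequality $G_u$ is convex. Write $G_u(x)=x+e_u(x)$. Since $d_u$ vanishes somewhere, $e_u\ge0$.

Given $\varepsilon>0$, path continuity lets us cover $D$ by finitely many compact sets, say $k$, on each of which $\E\sup\xi\le\varepsilon$. By the Borell--TIS inequality,
$$\pk{M_u>x+2\varepsilon}\le ke^{-(x+\varepsilon)^2/2}\le\Psi(x)$$
for all $x$ beyond a threshold independent of $u$. Hence $\sup_ue_u(x)\to0$ as $x\to\infty$.

Being convex and tending to zero, $e_u$ is nonincreasing. Its slopes on $[u/4,\infty)$ are therefore bounded in absolute value by that of its chord over $[u/8,u/4]$. Thus
\begin{equation}\label{flat}
u\,|e_u(x)-e_u(u)|\le\tau_u|x-u|\quad\text{for }x\ge u/4,\qquad\text{where }\tau_u=8e_u(u/8)\to0 .
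\end{equation}

For large $u$ we have $G_u(u-1)<u\le G_u(u)$. So the largest solution $\bar u$ of $G_u(\bar u)=u$ lies in $(u-1,u]$, and $u-\bar u=e_u(\bar u)\to0$. By \eqref{flat},
$$\pk{M_u>u}=\Psi(\bar u)\sim\Psi(u)e^{ue_u(\bar u)}\sim\Psi(u)e^{ue_u(u)} .$$
On the other hand, the event $N\le u/4$ contributes at most $e^{u(u/4+1)-u^2/2}=o(1)$ to $\E e^{uG_u(N)-u^2/2}$. Shifting $N$ by $u$ in the remaining part gives
$$\E e^{uM_u-u^2/2}=o(1)+\E\big[e^{ue_u(u+N)};\,N>-3u/4\big]\sim e^{ue_u(u)},$$
by \eqref{flat}, dominated convergence and $e_u\ge0$.
\end{proof}

\begin{lem}\label{local}
Let $Y$ be a centered Gaussian field on a compact set $K\subset\R^d$ of diameter at most $A$, with variogram $V(h,h')\le A|h-h'|^\kappa$. For $m:K\to[0,1]$ put $H=\E\sup_Km\,\cE(Y)$.
\begin{enumerate}
\item[(a)] $H$ depends on $Y$ only through $V$. For finite $K$, it is continuous in the values of $m$ and $V$.
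\item[(b)] $H\le C\sup m$.
\item[(c)] If $K$ is a finite union of sets $K_i$ of diameter at most $\varepsilon\le1$, and $h^i\in K_i$, then
$$\Big|H-\E\max_i\big(\sup_{K_i}m\big)\,\cE(Y)(h^i)\Big|\le C\varepsilon^{\kappa/4}.$$
\end{enumerate}
Here $C$ depends only on $d,A,\kappa$.
\end{lem}

\begin{proof}
Fix $h^0\in K$ and let $\Delta=Y-Y(h^0)$. Under the probability measure with density $\cE(Y)(h^0)$, the field $Y$ keeps its covariance and acquires the mean $\operatorname{Cov}(Y(\cdot),Y(h^0))$. So under this measure $\cE(Y)/\cE(Y)(h^0)$ has the original law of $\cE(\Delta)=e^U$, where $U=\Delta-\frac12V(\cdot,h^0)$. We may therefore replace $Y$ by $\Delta$ in every expectation of the lemma. The covariance of $\Delta$ is a linear function of $V$, which proves (a).

The bounds of Dudley and Borell--TIS, together with $|V(h,h^0)-V(h',h^0)|\le C|h-h'|^{\kappa/2}$, give
$$\E e^{2\sup U}\le C,\qquad\E\sup_{|h-h'|\le\varepsilon}|U(h)-U(h')|^2\le C\varepsilon^{\kappa/2}.$$
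The first estimate proves (b). Since $|e^{U(h)}-e^{U(h')}|\le e^{\sup U}|U(h)-U(h')|$, the Cauchy--Schwarz inequality proves (c).
\end{proof}

\begin{lem}\label{window}
Let $Y$ be a centered Gaussian field on a closed set $K\subset\R^2$ whose variogram satisfies
$$V(h,h')\le A|h-h'|^\kappa\ \text{ if }|h-h'|\le1,\qquad V(h,h')\ge|h-h'|^\kappa/A-A\ \text{ always.}$$
Let $m:\R^2\to[0,1]$ be upper semicontinuous and vanish off $K$, with
$$\|m\|:=\int_{\R^2}\sup_{x+Q_2}m\,dx<\infty .$$
Put $Z=m\,\cE(Y)$ on $K$ and $Z=0$ elsewhere. Then $\E\sup Z\le C\|m\|$, and for every $n\in\mathbb N$,
$$0\le\frac1{n^2}\int_{\R^2}\E\sup_{x+Q_n}Z\,dx-\E\sup Z\le\frac Cn\|m\| .$$
Here $C$ depends only on $A$ and $\kappa$.
\end{lem}

\begin{proof}
For $k\in\mathbb Z^2$ let $\zeta_k$ and $\mu_k$ be the suprema of $Z$ and $m$ over the cell $k+Q_1$. This cell lies in $x+Q_2$ whenever $x\in k-Q_1$, so $\sum_k\mu_k\le\|m\|$. By Lemma \ref{local}(b), $\E\sum_k\zeta_k\le C\|m\|$. This proves the first bound. It also shows that, almost surely, the upper semicontinuous function $Z$ attains its maximum at some point $h^*$, say in the cell $k+Q_1$.

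The window $x+Q_n$ contains $h^*$ when $x\in h^*+[-n,0]^2$. These windows contribute exactly $n^2\sup Z$ to $\int\sup_{x+Q_n}Z\,dx$. On any other window, bound the supremum of $Z$ by the sum of $\zeta_l$ over the cells that the window meets. It meets $l+Q_1$ when $x\in l+[-n,1]^2$. The part of this square outside $h^*+[-n,0]^2$ has area at most $2(n+1)(|k-l|+2)$. Since $\zeta_l\le\zeta_k$, we also have $\zeta_l\le\sqrt{\zeta_k\zeta_l}$. Therefore
\begin{equation}\label{pathwise}
0\le\frac1{n^2}\int\sup_{x+Q_n}Z\,dx-\sup Z\le\frac4n\sum_{k,l\in\mathbb Z^2}(|k-l|+2)\sqrt{\zeta_k\zeta_l}\,.
\end{equation}

A geometric mean of lognormal variables is again lognormal. Precisely, with $\widetilde Y(h,h')=\frac12(Y(h)+Y(h'))$,
$$\sqrt{Z(h)Z(h')}=\sqrt{m(h)m(h')}\;e^{-V(h,h')/8}\,\cE(\widetilde Y)(h,h') .$$
On the product of two cells, intersected with $K\times K$, the field $\widetilde Y$ satisfies the assumptions of Lemma \ref{local} with $d=4$, and $|h-h'|\ge|k-l|-1$. Part (b) of that lemma gives
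$$\E\sqrt{\zeta_k\zeta_l}\le C\sqrt{\mu_k\mu_l}\,e^{-|k-l|^\kappa/C}\le C(\mu_k+\mu_l)\,e^{-|k-l|^\kappa/C}.$$
Now take expectations in \eqref{pathwise}, and use $\sum_k\mu_k\le\|m\|$ and $\sum_{j\in\mathbb Z^2}(|j|+2)e^{-|j|^\kappa/C}<\infty$.
\end{proof}

\end{document}
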